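# SHARP ITERATION BOUNDS FOR A RANDOMIZED REAL-VALUED BLOCK CONJUGATE GRADIENT TYPE METHOD FOR COMPLEX SYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real-valued block conjugate gradient method of Futamura, Yano, Imakura and Sakurai for complex symmetric systems of order $n$ with $s$ right-hand sides and positive definite imaginary part. Its known convergence bound depends on a condition number that can be arbitrarily large. We draw the real parameter of the method from the Cauchy distribution and add Gaussian noise to the initial guess. In exact arithmetic, for any real part and any right-hand sides, the norm of the error block then falls by a factor $\varepsilon$ after at most $2+\sqrt{(n/s)\log(c_0/\varepsilon)}$ iterations on average. Here $c_0$ is polynomially bounded in $n$, $s$, the condition number of the imaginary part and the inverse relative noise level. For this method the leading constant is optimal when $\log c_0\ll\log(1/\varepsilon)\ll n/s$. For a minimal residual variant we prove an exact identity for the mean over the parameter at every step. For one real right-hand side and zero initial guess, it shows that the worst-case squared relative residual after $m<n$ steps, with the best parameter and in the natural weighted norm, equals $\prod_{j=1}^m (n-j)/(n+j-1)$.

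**Keywords:** complex symmetric matrices; block Krylov subspace methods; superlinear convergence; randomized algorithms

**MSC 2020:** 65F10, 68W20

## 1. Introduction

This paper concerns the linear systems

$$(A_{\rm R}+{\rm i}A_{\rm I})(X+{\rm i}Y)=B_{\rm R}+{\rm i}B_{\rm I},\tag{1.1}$$

where $A_{\rm R}\in\mathbb R^{n\times n}$ is symmetric and may be indefinite, $A_{\rm I}\in\mathbb R^{n\times n}$ is symmetric positive definite (s.p.d.), and $B_{\rm R},B_{\rm I}\in\mathbb R^{n\times s}$. Such systems are the main cost of contour integral eigensolvers. Exact arithmetic is assumed throughout.

Axelsson and Kucherov [1] reduced (1.1) to real solves with $A_{\rm R}+\gamma A_{\rm I}$, $\gamma\in\mathbb R$, and found the optimal $\gamma$ for definite $A_{\rm R}$. Preconditioners for classes of indefinite systems are studied in [11], [14]. Futamura et al. [9] combined the reduction with the block conjugate gradient (CG) method, applied to a matrix $G_\gamma$ with eigenvalues $0<\theta_1\le\dots\le\theta_n$. Extending O'Leary [13], they proved in their Theorem 4.1 that, under rank assumptions, each error column satisfies

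$$\|\boldsymbol e_k\|^2_{A_{\rm I}G_\gamma}\le c\Big(\frac{\sqrt{\kappa_s}-1}{\sqrt{\kappa_s}+1}\Big)^{2k},\qquad \kappa_s=\frac{\theta_n}{\theta_s},\tag{1.2}$$

with a data-dependent constant $c$. For indefinite $A_{\rm R}$ the eigenvalue $\theta_n$ can be arbitrarily large, and no rule for choosing $\gamma$ is given.

Finer CG bounds also need spectral information. This holds for the potential-theoretic bounds for one right-hand side [3], [4] and the a posteriori block bounds of [15]. The bounds for Gaussian blocks in [5], [6], [10] involve condition numbers or eigenvalue gaps.

We give bounds in which the eigenvalues of $G_\gamma$ do not occur. Let $\gamma$ be a standard Cauchy variable.

1. If the initial guess has a Gaussian perturbation, the method of [9] solves all $s$ systems in at most $2+\sqrt{(n/s)\log(c_0/\varepsilon)}$ iterations on average, with $c_0$ given in (3.2). Without the perturbation, a similar bound holds for each singular value of the error block (Theorem 4.1).
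2. For a minimal residual variant, a function of the reduction factors of each step has a mean that depends only on the step number and on Krylov dimensions (Theorem 5.1).
3. An example shows that the first result is asymptotically sharp and that the second gives an exact minimax value for a real right-hand side (Section 6). On this example the rate in (1.2) calls for at least of order $(n/s)\log(1/\varepsilon)$ iterations, whatever $\gamma$ is.

For $s=1$, the order $\sqrt{n\log(1/\varepsilon)}$ can also be obtained from a random shift and the classical treatment of large outliers [2]. The contributions here are the gain $\sqrt s$ for all columns, the optimal constant, and the exact identity.

Section 2 gives the real-valued formulation and Section 3 the randomized method. Its convergence is analyzed in Section 4. Section 5 treats the minimal residual variant, Section 6 the extremal example, and Section 7 concludes.

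## 2. Real-valued formulation

In this section we write the reduction of [1], [9] in trigonometric form. We call $\gamma$ admissible if $A_{\rm R}+\gamma A_{\rm I}$ is nonsingular, and we put

$$H:=A_{\rm I}^{-1}A_{\rm R},\qquad S:=(A_{\rm R}+\gamma A_{\rm I})^{-1}A_{\rm I},\qquad T:=(1+\gamma^2)S-\gamma I .$$

The matrix of [9] is $G_\gamma=S^2(I+H^2)$. The solution $X^*+{\rm i}Y^*$ of (1.1) satisfies

$$G_\gamma X=(A_{\rm R}+\gamma A_{\rm I})^{-1}\big[B_{\rm R}+A_{\rm I}(A_{\rm R}+\gamma A_{\rm I})^{-1}(B_{\rm I}-\gamma B_{\rm R})\big],\tag{2.1}$$

$$Y=(A_{\rm R}+\gamma A_{\rm I})^{-1}(B_{\rm I}-\gamma B_{\rm R})-TX.\tag{2.2}$$

Write $\gamma=\tan\psi$ and $H=U(\tan\Phi)U^{-1}$, where $U^{\rm T}A_{\rm I}U=I$, $\Phi={\rm diag}(\varphi_1,\dots,\varphi_n)$, and all angles lie in $(-\pi/2,\pi/2)$.

**Proposition 2.1.** *We have $T=U\cot(\Phi+\psi I)U^{-1}$ and $M:=(1+\gamma^2)G_\gamma=I+T^2$. The eigenvalues of $M$ are*

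$$x_i=1/\sin^2(\varphi_i+\psi)\ge1 .$$

*If $X-X^*=E$ and $Y$ is computed from (2.2), then the error of $X+{\rm i}Y$ is $(I-{\rm i}T)E$.*

P r o o f. For $\lambda=\tan\varphi_i$, the corresponding eigenvalue of $T$ is $t=(1-\gamma\lambda)/(\lambda+\gamma)=\cot(\varphi_i+\psi)$, and $1+t^2=(1+\gamma^2)(1+\lambda^2)/(\lambda+\gamma)^2$. By (2.2), $Y-Y^*=-TE$. □

We use the norm $\|\boldsymbol e\|_*:=\|\boldsymbol e\|_{A_{\rm I}M}$. It is a multiple of the norm in (1.2), and it equals the $A_{\rm I}$-norm of the complex error. For blocks we put $\|E\|_*:=\max_{\|\boldsymbol u\|_2=1}\|E\boldsymbol u\|_*$. We also write $x_{\max}:=\max_i x_i$.

## 3. Real-valued block conjugate gradient method with a random parameter

In this section we specify the method and its random data. Let $\mathcal B_k(A;V)$ be the complex span of the columns of $V,AV,\dots,A^{k-1}V$.

Each column of the block CG iterate $X_k$ minimizes the $\|\cdot\|_*$-error over the corresponding column of $X_0$ plus $\mathcal B_k(M;ME_0)$, where $E_k:=X_k-X^*$ and $E_0\ne0$. We take this as the definition of $X_k$, so no rank assumptions are needed. Algorithm 4 of [9] computes $X_k$ as long as it does not break down, using two real solves per column and iteration.

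Let $\Omega\in\mathbb R^{n\times s}$ have independent standard normal entries, independent of $\psi$.

**Algorithm 1.** Randomized real-valued block CG method, with a guess $\overline X$ and a noise level $\tau>0$.

1. Draw $\psi$ uniformly from $(-\pi/2,\pi/2)$ and set $\gamma=\tan\psi$.
2. Factorize the real symmetric matrix $A_{\rm R}+\gamma A_{\rm I}$.
3. Set $X_0=\overline X+\tau\Omega$.
4. Apply the block CG method of [9] to (2.1), and obtain $Y_k$ from (2.2).

The parameter is admissible with probability one. We treat two models, in the spirit of smoothed analysis [16].

- **(A)** The right-hand sides are arbitrary and $X_0=\overline X+\tau\Omega$.
- **(B)** $X_0=0$, $B_{\rm I}=0$ and $B_{\rm R}=\overline B+\tau\Omega$, with $\overline B$ arbitrary.

In both models

$$E_0=\Sigma W,\qquad W=\overline W+\Omega,\qquad M^{-1}\Sigma=\Sigma K,\qquad\|K\|_2\le\kappa(A_{\rm I})^{1/2},\tag{3.1}$$

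where $\kappa$ denotes the spectral condition number. For (A) take $\Sigma=\tau I$, $\overline W=(\overline X-X^*)/\tau$ and $K=M^{-1}$. For (B) take $\Sigma=-\tau H(I+H^2)^{-1}A_{\rm I}^{-1}$, $\overline W=\overline B/\tau$ and $K=A_{\rm I}M^{-1}A_{\rm I}^{-1}=M^{-\rm T}$. The norm bound follows from $x_i\ge1$ and $\kappa(U)^2=\kappa(A_{\rm I})$. We set

$$\beta:=\kappa(A_{\rm I})^{1/2}\big(n+\|\overline W\|_{\rm F}^2\big)^{1/2},\qquad c_0:=10^3\beta n^4s^3.\tag{3.2}$$

Let $\mathcal P_k^j$ be the space of polynomials of degree at most $k$ with coefficients in $\mathbb C^j$. For an $n\times j$ matrix $V$ with rows $\boldsymbol v_i^{\rm T}$, put $V\circ p:=(\boldsymbol v_i^{\rm T}p(x_i))_{i=1}^n$. With $V_k:={\rm diag}(x_i^{1/2})U^{-1}E_k$, the minimization property and linearity give

$$\|E_k\boldsymbol u\|_*=\|V_k\boldsymbol u\|_2=\min\{\|V_0\circ p\|_2:\ p\in\mathcal P^s_k,\ p(0)=\boldsymbol u\}.\tag{3.3}$$

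Let $\sigma_j(k)$ be the $j$th largest singular value of $V_k/\|V_0\|_2$, and let $k_j(\varepsilon)$ be the first $k$ with $\sigma_j(k)\le\varepsilon$. Thus $\sigma_1(k)=\|E_k\|_*/\|E_0\|_*$ controls all columns.

## 4. Convergence of the randomized block CG method in $A_{\rm I}$-inner product

In this section we prove the main bound. For $0<a<b$ define $w(x)$ by

$$x=\frac{a+b}2+\frac{b-a}4\Big(w+\frac1w\Big),\qquad|w|\ge1,$$

taking either root when $x\in[a,b]$. Put $w_0:=w(0)<-1$ and

$$g(x):=\log\Big|\frac{1-w_0w(x)}{w(x)-w_0}\Big|\ge0\qquad(x>0).$$

This is the Green function of the complement of $[a,b]$ with pole at $0$. It vanishes on $[a,b]$.

For one vector and outliers below $a$, a bound of the following form, with a large universal constant, is due to Beckermann and Helart [3, Corollary 1.6]. Our proof combines a volume argument of the kind Moret [12] used for GMRES with the Faber transform of an interval.

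**Lemma 4.1.** *For every $V\in\mathbb R^{n\times j}$ and $k\ge0$ there is $p\in\mathcal P_k^j$ with $\|p(0)\|_2=1$ and*

$$\|V\circ p\|_2\le3\eta\|V\|_2,\qquad\eta:=|w_0|^{-k}\exp\Big(\frac1j\sum_{i=1}^ng(x_i)\Big).$$

P r o o f. We may assume $k\ge1$ and $\|V\|_2=1$. Put

$$\Delta:={\rm diag}(w(x_i))\oplus{\rm diag}(1/w(x_i))\oplus w_0^{-1}I_j,\qquad\widehat V:=[V^{\rm T},V^{\rm T},I_j]^{\rm T},$$

so that $\|\widehat V\|_2\le\sqrt3$ and $\Delta-w_0I$ is nonsingular. For $q(w)=\sum_l\boldsymbol q_lw^l$ write $\widehat V\bullet q:=\sum_l\Delta^l\widehat V\boldsymbol q_l$. We first find $q\in\mathcal P_k^j$ with

$$\|q(w_0)\|_2=1,\qquad\|\widehat V\bullet q\|_2\le\sqrt3\,\eta.\tag{4.1}$$

Let $C:=[\widehat V,\Delta\widehat V,\dots,\Delta^{k-1}\widehat V]$. If the columns of $C$ are dependent, then $\widehat V\bullet q=0$ for some $q\ne0$. Removing all factors $w-w_0$ from $q$ and normalizing gives (4.1).

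Otherwise let $R$ be the component of $\widehat V$ orthogonal to the range of $(\Delta-w_0I)C$, and write ${\rm vol}\,X:=\det(X^{\rm H}X)^{1/2}$. Block column operations show that ${\rm vol}[\widehat V,(\Delta-cI)C]$ does not depend on $c$. Comparing $c=w_0$ with $c=1/w_0$, we get

$${\rm vol}\,R\cdot{\rm vol}\big((\Delta-w_0I)C\big)\le3^{j/2}\,{\rm vol}\big((\Delta-w_0^{-1}I)C\big).$$

Consider the diagonal matrix $(\Delta-w_0^{-1}I)(\Delta-w_0I)^{-1}$. Its first $n$ entries have moduli $e^{g(x_i)}/|w_0|$. The others correspond to points of the closed unit disc and have moduli at most $1/|w_0|$. The product of its $kj$ largest singular values is therefore at most $\eta^j$.

Hence ${\rm vol}\,R\le(\sqrt3\eta)^j$, and $\|R\boldsymbol u\|_2\le\sqrt3\eta$ for some unit vector $\boldsymbol u$. Since $R\boldsymbol u=\widehat V\bullet q$ for some $q\in\mathcal P_k^j$ with $q(w_0)=\boldsymbol u$, we obtain (4.1).

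Now $p(x):=q(w)+q(1/w)-q(1/w_0)$ belongs to $\mathcal P_k^j$, and $p(0)=q(w_0)$. Moreover $V\circ p=[I,I,-V](\widehat V\bullet q)$, whose norm is at most $3\eta$. □

**Lemma 4.2.** *For $\alpha>0$ let*

$$\Lambda_\alpha:=2\sum_{i=1}^n{\rm arcosh}\,\max\{1,\cosh\alpha\,|\cos(\varphi_i+\psi)|\}.$$

*For every admissible $\gamma$, every $E_0\neq0$ and $1\le j\le s$,*

$$\sigma_j(k)\le3\exp(-2k\alpha+\Lambda_\alpha/j).\tag{4.2}$$

*If $\psi$ is uniform on $(-\pi/2,\pi/2)$, then $\mathbb E\Lambda_\alpha=2n\log\cosh\alpha\le n\alpha^2$.*

P r o o f. Take $[a,b]=[1,\coth^2\alpha]$, for which $w_0=-e^{2\alpha}$. For $x>b$,

$$\tanh\frac{g(x)}2=\tanh\alpha\cdot\frac{w(x)-1}{w(x)+1}=\tanh\alpha\,\sqrt{\frac{x-b}{x-1}} .$$

Hence $\cosh(g(x)/2)=\cosh\alpha\sqrt{1-1/x}$, and $\sum_ig(x_i)=\Lambda_\alpha$.

Let $O\in\mathbb R^{s\times j}$ contain the $j$ leading right singular vectors of $V_k$, and apply Lemma 4.1 to $V_0O$. By (3.3),

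$$\sigma_j(k)\|V_0\|_2\le\|V_kO\,p(0)\|_2\le\|(V_0O)\circ p\|_2,$$

which gives (4.2).

For $c>1$, Tonelli's theorem and the substitution $y=\sin\vartheta$ give

$$\frac1\pi\int_{-\pi/2}^{\pi/2}{\rm arcosh}\max\{1,c\cos\vartheta\}\,{\rm d}\vartheta=\int_1^c\frac1\pi\int_{u\cos\vartheta>1}\frac{\cos\vartheta\,{\rm d}\vartheta}{\sqrt{u^2\cos^2\vartheta-1}}\,{\rm d}u=\int_1^c\frac{{\rm d}u}u .$$

Each $\varphi_i+\psi$ is uniform modulo $\pi$, so each eigenvalue contributes $2\log\cosh\alpha$ to the mean. □

The bound (4.2) is strongest for $j=s$, where it describes only the best combination of columns. The next lemma transfers it to every column, at the cost of one iteration and a polynomial factor.

**Lemma 4.3.** *Fix an admissible $\gamma$ and assume (A) or (B). Let $k\ge0$, $1\le l\le s$, $0<t\le1/2$ and $\eta_k:=\inf_{\alpha>0}\exp(-2k\alpha+\Lambda_\alpha/s)$. With probability at least $1-2t$, the $l$th column of $E_{k+1}$ satisfies*

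$$\|\boldsymbol e_{k+1}^{(l)}\|_*\le\tfrac92\sqrt s\,\beta\,x_{\max}\,t^{-2}\,\eta_k\|E_0\|_* .$$

P r o o f. Let $\boldsymbol f$ be the $l$th coordinate vector of $\mathbb R^s$. Let $\boldsymbol a$ be uniform on the unit sphere of $\mathbb R^s$ and independent of $W$. With $\delta:=t/\beta$ put

$$W':=W+\mathcal NW,\qquad\mathcal NW:=\delta KW\boldsymbol f\boldsymbol a^{\rm T}.$$

For fixed $\boldsymbol a$, the operator $\mathcal N$ on $\mathbb R^{ns}$ satisfies $\|\mathcal N\|_2\le1/2$ and $\|\mathcal N\|_{\rm F}^2+\|\mathcal N\overline W\|_{\rm F}^2\le t^2$. The Kullback–Leibler divergence of the Gaussian law of $W'$ from that of $W$ is

$$\tfrac12\big(\|\mathcal N\overline W\|_{\rm F}^2+\|\mathcal N\|_{\rm F}^2\big)+{\rm tr}\,\mathcal N-\log\det(I+\mathcal N)\le\tfrac32t^2 .$$

Here we applied $|\zeta-\log(1+\zeta)|\le|\zeta|^2$, valid for $|\zeta|\le1/2$, to the eigenvalues of $\mathcal N$. By Pinsker's inequality, the laws of $(W',\boldsymbol a)$ and $(W,\boldsymbol a)$ differ by at most $t$ on any event.

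Let $\boldsymbol u(W)\in\mathbb R^s$ be a measurably chosen unit right singular vector for the smallest singular value of $V_k$, when the initial error is $\Sigma W$. A fixed real unit vector $\boldsymbol u$ satisfies $|\boldsymbol a^{\rm T}\boldsymbol u|<t/\sqrt s$ with probability at most $t$. By independence the same is true of $\boldsymbol u(W)$. Hence, with probability at least $1-2t$,

$$|\boldsymbol a^{\rm T}\boldsymbol u(W')|\ge t/\sqrt s.\tag{4.3}$$

By (3.1), the initial error $\Sigma W'$ corresponds to

$$V_0'=V_0+\delta\,{\rm diag}(x_i^{-1})V_0\boldsymbol f\boldsymbol a^{\rm T},\qquad\|V_0'\|_2\le\tfrac32\|V_0\|_2 .$$

By (3.3) and (4.2) with $j=s$, there is $p\in\mathcal P_k^s$ with $p(0)=\boldsymbol u(W')$ and $\|V_0'\circ p\|_2\le\frac92\eta_k\|V_0\|_2$. Define

$$q(x):=x\,p(x)+\delta\,\big(\boldsymbol a^{\rm T}p(x)\big)\boldsymbol f\in\mathcal P^s_{k+1}.$$

Then

$$V_0\circ q={\rm diag}(x_i)(V_0'\circ p),\qquad q(0)=\delta\,\big(\boldsymbol a^{\rm T}\boldsymbol u(W')\big)\boldsymbol f .$$

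On the event (4.3), divide $q$ by $\delta\,\boldsymbol a^{\rm T}\boldsymbol u(W')$ and insert it into (3.3) for the original data. This gives the assertion. □

For $0\le t\le1$ let

$$h(t):=(1+t)\log(1+t)+(1-t)\log(1-t)=2\sup_{\alpha>0}\,(t\alpha-\log\cosh\alpha).$$

Then $h(t)\ge t^2$, and $h(t)\sim t^2$ as $t\to0$.

**Theorem 4.1.** *Let $A_{\rm R}$ be symmetric, $A_{\rm I}$ s.p.d., and $\gamma=\tan\psi$ with $\psi$ uniform on $(-\pi/2,\pi/2)$. Let $0<\varepsilon<1$.*

(i) *For arbitrary right-hand sides, any $X_0\ne X^*$ and $1\le j\le s$,*

$$\mathbb E\log\sigma_j(k)\le\log3-\frac nj\,h\Big(\frac{jk}n\Big)\quad(jk\le n),\qquad\mathbb E\,k_j(\varepsilon)\le1+\sqrt{\frac nj\log\frac3\varepsilon}.$$

(ii) *Under (A) or (B), with $c_0$ as in (3.2),*

$$\mathbb E\log\frac{\|E_{k+1}\|_*}{\|E_0\|_*}\le\log c_0-\frac ns\,h\Big(\frac{sk}n\Big)\quad(sk\le n),\qquad\mathbb E\,k_1(\varepsilon)\le2+\sqrt{\frac ns\log\frac{c_0}\varepsilon}.$$

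P r o o f. (i) Take logarithms and means in (4.2), and optimize over $\alpha$. This gives the first bound. With $L=\log(3/\varepsilon)$, (4.2) also gives

$$k_j(\varepsilon)\le1+\frac{L+\Lambda_\alpha/j}{2\alpha}.$$

Take the mean, use $\mathbb E\Lambda_\alpha\le n\alpha^2$, and put $\alpha=\sqrt{jL/n}$.

(ii) Let $\xi\ge1$ be the smallest number such that $\sigma_1(k+1)\le\frac92s\beta x_{\max}\xi^2\eta_k$ for all $k\ge0$. Only $k<n$ matters, because $E_n=0$. Lemma 4.3 and a union bound over $k$ and $l$ give $\mathbb P(\xi>y)\le2ns/y$. Also

$$\mathbb P\big(x_{\max}^{1/2}>y\big)\le\frac{2n}\pi\arcsin\frac1y\le\frac ny\qquad(y\ge1).$$

Integrating these tails gives $\mathbb E\log\xi\le\log(2ens)$ and $\mathbb E\log x_{\max}\le2\log(en)$. Thus $c:=\frac92s\beta x_{\max}\xi^2\ge1$ satisfies

$$\mathbb E\log c\le\log(18e^4\beta n^4s^3)\le\log c_0,$$

and for all $k$ and $\alpha$,

$$\sigma_1(k+1)\le c\,e^{-2k\alpha+\Lambda_\alpha/s},\qquad k_1(\varepsilon)\le2+\frac{\log(c/\varepsilon)+\Lambda_\alpha/s}{2\alpha}.\tag{4.4}$$

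We conclude as in (i). □

If $\psi$ is drawn from a shorter interval, the factor $n$ in front of the logarithm is replaced by a local eigenvalue count.

**Corollary 4.1.** *Assume (A) or (B), let $0<\varepsilon<1$, and put $L=\log(36c_0/\varepsilon)$. If $\psi$ is uniform on $(-\pi/12,\pi/12)$, let $n_0$ be the number of eigenvalues of $H$ in $(-1,1)$. If $\psi$ is uniform on $(\pi/6,\pi/3)$, let $n_0$ be the number of negative eigenvalues of $A_{\rm R}$. In both cases*

$$\mathbb E\,k_1(\varepsilon)\le2+L+\sqrt{6n_0L/s}.$$

P r o o f. The eigenvalues not counted by $n_0$ have $|\cos(\varphi_i+\psi)|\le\sqrt3/2$, so they do not contribute to $\Lambda_\alpha$ when $\alpha\le1/2$. The density of $\psi$ is at most six times the previous one. Hence $\mathbb E\Lambda_\alpha\le6n_0\alpha^2$ and $\mathbb E\log c\le\log(36c_0)$. Use (4.4) with $\alpha=\min\{1/2,\sqrt{sL/(6n_0)}\}$. □

The rate in (1.2) is also recovered. For every admissible $\gamma$ with $\theta_s<\theta_n$, it follows from Lemma 4.1 applied to one column with $[a,b]=(1+\gamma^2)[\theta_s,\theta_n]$.

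## 5. Minimal residual type method and an exact identity

In this section we replace the Krylov space of $M=I+T^2$ by that of $T$, so that a step needs one real solve per column. A minimal residual variant is named as future work in [9]. We consider

$$(T-{\rm i}I)\,\Xi=R_0,\qquad R_0=S^\nu D,\tag{5.1}$$

where $\nu\ge0$ is an integer and $D\in\mathbb R^{n\times s}$ does not depend on $\gamma$. Since $(\gamma+{\rm i})(H+{\rm i}I)S={\rm i}I-T$, the system (1.1) takes this form in two ways.

- **$\nu=0$.** For $B_{\rm I}=0$, take $D=A_{\rm I}^{-1}B_{\rm R}$ and $X+{\rm i}Y=-(\gamma+{\rm i})S\,\Xi$. The $A_{\rm I}$-norm of the residual of (5.1) is the $A_{\rm I}^{-1}$-norm of the residual of (1.1).
- **$\nu=2$.** For complex right-hand sides, take the initial residual $R_0=-G_\gamma E_0$ of (2.1), so that $D=-(I+H^2)E_0$. By Proposition 2.1, $X+{\rm i}Y=X_0+{\rm i}Y_0-{\rm i}(1+\gamma^2)\Xi$. No solve with $A_{\rm I}$ is needed.

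The $m$th iterate minimizes the $A_{\rm I}$-norm of each residual column over $\mathcal K_m:=\mathcal B_m(T;R_0)$. This is the block form of Freund's method for shifted Hermitian matrices [8]. Its basis is generated by the real block Lanczos recurrence in the $A_{\rm I}$-inner product. We denote its residual block by $R_m$.

For the rest of the section we use the coordinates given by $U$. The inner product is then Euclidean and $T=\cot(\Phi+\psi I)$. For $r=1$ and $\mu=0$, the next lemma reduces to the classical fact that the winding number of a finite Blaschke product equals its degree.

**Lemma 5.1.** *Let $\mu\ge0$ be an integer and let $W\in\mathbb R^{n\times r}$ have rank $r$. Let $d$ be the dimension of the smallest $\Phi$-invariant subspace containing the range of $W$. Let $\mathcal K$ be the complex range of $\sin(\Phi+\psi I)^{-\mu}W$, and let $\vartheta_1,\dots,\vartheta_r$ be the principal angles between $\mathcal K$ and $(T-{\rm i}I)\mathcal K$. Then*

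$$\frac1\pi\int_{-\pi/2}^{\pi/2}\sum_{l=1}^r\tan^2\vartheta_l\,{\rm d}\psi=\frac{d-r}{2\mu+1}.$$

P r o o f. A dot denotes ${\rm d}/{\rm d}\psi$. Between the poles of $T$, the matrix $Z:=\sin(\Phi+\psi I)^{-\mu}W$ satisfies $\dot Z=-\mu TZ$, and $\dot T=-(I+T^2)$. Choose a smooth real orthonormal basis $Q$ of $\mathcal K$ with $Q^{\rm T}\dot Q=0$, and put

$$J:=Q^{\rm T}TQ,\qquad C:=TQ-QJ .$$

The space $(T-{\rm i}I)\mathcal K$ is the range of $Q+C(J-{\rm i}I)^{-1}$, and $Q^{\rm T}C=0$. Hence

$$\sum_l\tan^2\vartheta_l={\rm tr}\big((I+J^2)^{-1}C^{\rm T}C\big).$$

From $\dot Z=-\mu TZ$ we get $\dot Q=-\mu C$. Since $Q^{\rm T}T^2Q=J^2+C^{\rm T}C$, it follows that

$$\dot J=-(I+J^2)-(2\mu+1)C^{\rm T}C .$$

Let $\Theta:={\rm tr}\,{\rm arccot}\,J$, where arccot takes values in $(0,\pi)$. This function is $\pi$-periodic, and between the poles

$$\dot\Theta=r+(2\mu+1)\sum_l\tan^2\vartheta_l.\tag{5.2}$$

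It remains to find the jumps of $\Theta$. Let $\varphi$ be an eigenvalue of $\Phi$ with eigenprojector $P$, and let $\rho:={\rm rank}\,PW$. After a change of basis, $W=[W_1,W_2]$, where $PW_1$ has $\rho$ independent columns and $PW_2=0$. Split $Z$ in the same way. The basis $\widetilde Z:=[\sin^\mu(\varphi+\psi)Z_1,\,Z_2]$ extends analytically to $\psi=-\varphi$ and has full rank there. Moreover

$$\widetilde Z^{\rm T}(T-xI)\widetilde Z=\cot(\varphi+\psi)\,{\rm diag}(W_1^{\rm T}PW_1,\,0)+\text{a term analytic at }\psi=-\varphi .$$

As $\psi\to-\varphi$, the polynomial $\tan^\rho(\varphi+\psi)\det(J-xI)$ therefore tends to a nonzero multiple of the limit of $\det(Z_2^{\rm T}(T-xI)Z_2)$. This limit has degree exactly $r-\rho$ in $x$.

So $r-\rho$ eigenvalues of $J$ have the same finite limits from both sides, and the other $\rho$ diverge. The matrix $T$ is bounded above as $\psi\uparrow-\varphi$ and bounded below as $\psi\downarrow-\varphi$. The divergent eigenvalues thus pass from $-\infty$ to $+\infty$, and $\Theta$ jumps by $-\pi\rho$.

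The numbers $\rho$ sum to $d$ over the distinct eigenvalues of $\Phi$. By periodicity, the integral of (5.2) over a period is $\pi d$, which proves the lemma. □

Let $q_{m,1},q_{m,2},\dots$ be the squared singular values of the map $R_{m-1}\boldsymbol u\mapsto R_m\boldsymbol u$ on the range of $R_{m-1}$. For $s=1$ this is the single reduction factor $\|\boldsymbol r_m\|_{A_{\rm I}}^2/\|\boldsymbol r_{m-1}\|_{A_{\rm I}}^2$. Let $\Gamma_m$ be the Gram matrix of $R_m$ in the $A_{\rm I}$-inner product.

**Theorem 5.1.** *Let $\psi$ be uniform on $(-\pi/2,\pi/2)$, and put $d_m:=\dim\mathcal B_m(H;D)$. For every symmetric $A_{\rm R}$, every s.p.d. $A_{\rm I}$, every real $D$ and every $m\ge1$,*

$$\mathbb E\sum_l\frac{q_{m,l}}{1-q_{m,l}}=\frac{d_n-d_m}{2m+2\nu-1}.\tag{5.3}$$

*If $d_m=ms$, then, with $N=n/s$,*

$$\frac1s\,\mathbb E\log\frac{\det\Gamma_m}{\det\Gamma_0}\le\log\prod_{j=1}^m\frac{N-j}{N+j+2\nu-1}.\tag{5.4}$$

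P r o o f. Put $\mathcal L_m:=(T-{\rm i}I)\mathcal K_m$ and $\mathcal L_0:=\{0\}$. The block $R_m$ is the component of $R_0$ orthogonal to $\mathcal L_m$. The space $\mathcal K_m$ is the orthogonal sum of $\mathcal L_{m-1}$ and the range of $R_{m-1}$. The projector onto $\mathcal L_m^\perp$ annihilates $\mathcal L_{m-1}$ and maps $R_{m-1}$ to $R_m$. Apart from zeros, the $q_{m,l}$ are therefore the squared sines of the principal angles between $\mathcal K_m$ and $\mathcal L_m$. For $s=1$ this description is known [7].

With $\mu=m+\nu-1$ we have

$$\mathcal K_m=S^\mu\mathcal B_m(H;D),\qquad S=\cos\psi\,\sin(\Phi+\psi I)^{-1}\cos\Phi .$$

Lemma 5.1, applied to a real basis $W$ of $(\cos\Phi)^\mu\mathcal B_m(H;D)$, gives (5.3).

If $d_m=ms$, then $R_0,\dots,R_{m-1}$ have rank $s$, and $\det\Gamma_j/\det\Gamma_{j-1}=\prod_{l=1}^sq_{j,l}$ for $j\le m$. The function $y\mapsto\log(y/(1+y))$ is concave and increasing. Apply Jensen's inequality to $y=q_{j,l}/(1-q_{j,l})$, averaging over $l$ and $\psi$, and use $d_n\le n$. Summing over $j$ gives (5.4). □

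## 6. Extremal example

In this section we show that Theorem 4.1 and (5.4) are sharp. Let $N\ge2$, $n=Ns$, and

$$A_{\rm I}=I,\qquad A_{\rm R}={\rm diag}(\tan\varphi_1,\dots,\tan\varphi_N)\otimes I_s,\qquad\varphi_j=\frac{(2j-1)\pi}{2N}-\frac\pi2.\tag{6.1}$$

For every admissible $\gamma$ we have $\sqrt{\kappa_s}\ge\cot(\pi/(2N))$. The rate in (1.2) thus calls for at least of order $N\log(1/\varepsilon)$ iterations. Put

$$\Pi_m(N):=\prod_{j=1}^m\frac{N-j}{N+j-1}\qquad(0\le m<N).$$

**Theorem 6.1.** *Consider (6.1) with $B_{\rm R}=(1,\dots,1)^{\rm T}\otimes I_s$ and $B_{\rm I}=0$, and let $1\le m<N$.*

(i) *For every admissible $\gamma$, the method of Section 5 with $\nu=0$ gives $\Gamma_m=\Pi_m(N)\Gamma_0$. Hence (5.4) is an equality.*

(ii) *For any admissible $\gamma_1,\dots,\gamma_m$, any column $\boldsymbol b$ of $B_{\rm R}$, and any $\boldsymbol z\in\prod_l(H+\gamma_lI)^{-1}\mathcal B_m(H;B_{\rm R})$,*

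$$\|\boldsymbol b-(A_{\rm R}+{\rm i}I)\boldsymbol z\|_2\ge\frac{\Pi_m(N)^{1/2}}{11N}\,\|\boldsymbol b\|_2 .$$

P r o o f. The columns of $B_{\rm R}$ generate mutually orthogonal invariant subspaces, so we may take $s=1$. We use the variable $\zeta=(1+{\rm i}\lambda)/(1-{\rm i}\lambda)$. The eigenvalues of $H$ become the roots $\zeta_j$ of $\zeta^N=\omega:=(-1)^{N+1}$, and the points $-\gamma_l$ become points $\xi_l$ of the unit circle. The possible residuals are the vectors $(f(\zeta_j))_j$, where $f=P/\prod_l(\zeta-\xi_l)$ and $P$ is monic of degree $m$.

Let $F$ be monic of degree $N-1$ and divisible by $\prod_l(\zeta-\xi_l)$. Let $\|F\|$ be the Euclidean norm of its coefficients, so that $\|F\|^2=N^{-1}\sum_j|F(\zeta_j)|^2$. For every $P$ of degree at most $m$, the coefficient of $\zeta^m$ in $P$ equals

$$\frac1N\sum_j\omega\zeta_jF(\zeta_j)f(\zeta_j).$$

The polynomials $F$ form an affine space of dimension $N-1-m$, so they give all representations of this functional. The smallest norm of a representation is the norm of the functional. Therefore

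$$\min_{P\ {\rm monic}}\frac1N\sum_j|f(\zeta_j)|^2=\frac1{\min_F\|F\|^2}.\tag{6.2}$$

(i) If all $\xi_l$ coincide, a rotation shows that the right-hand side of (6.2) does not depend on $\gamma$. Then $q_{m,1}$ is constant, and (5.3) gives $q_{m,1}=(N-m)/(N+m-1)$. This proves (i). It also recovers the classical value

$$\min\{\|F\|^2:\ F\text{ monic},\ \deg F=N-1,\ (\zeta-1)^m\mid F\}=1/\Pi_m(N).\tag{6.3}$$

(ii) We need a polynomial of small norm with prescribed zeros on the circle, a problem studied in [17]. Let $F_*$ attain (6.3). Its zeros lie in the closed unit disc, since reflecting an outer zero would lower the norm.

Add to $F_*$ a unimodular multiple of $\zeta^{N-1}\overline{F_*(1/\bar\zeta)}$, chosen so that the leading coefficient is at least $1$. The quotient of the two summands is a finite Blaschke product, so all zeros of the sum lie on the circle. After normalizing and rotating, we obtain monic polynomials $F_1,\dots,F_m$ of degree $N-1$, with all zeros on the circle, such that $(\zeta-\xi_l)^m\mid F_l$ and $\|F_l\|\le2\|F_*\|$.

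Write $\prod_lF_l=Q\prod_l(\zeta-\xi_l)^m$. Order the $m(N-1-m)$ zeros of $Q$ by argument, and let $R$ be the monic polynomial formed from every $m$th one. The zero counting measure of $R$, minus $1/m$ times that of $Q$, has total mass zero, and its distribution function takes values in $[-1,0]$.

For $|\zeta|=\varrho:=1-1/N$, the function $\vartheta\mapsto\log|\zeta-e^{{\rm i}\vartheta}|$ has total variation $2\log(2N-1)$ over a period. Integration by parts, with the distribution function shifted by $1/2$, gives $|R|\le2N|Q|^{1/m}$ on this circle. There $F:=R\prod_l(\zeta-\xi_l)$ satisfies $|F|\le2N\prod_l|F_l|^{1/m}$. By Hölder's inequality,

$$\varrho^{N-1}\|F\|\le4N\|F_*\| .$$

Since $\varrho^{N-1}\ge1/e$ and $4e<11$, (ii) follows from (6.2). □

For $s=1$, $\nu=0$ and $1\le m<n$, Theorems 5.1 and 6.1(i) give the exact minimax value

$$\max_{A_{\rm R},\,A_{\rm I},\,\boldsymbol b}\ \inf_\gamma\ \frac{\|\boldsymbol r_m\|_{A_{\rm I}}^2}{\|\boldsymbol r_0\|_{A_{\rm I}}^2}=\prod_{j=1}^m\frac{n-j}{n+j-1},$$

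where $\boldsymbol b\ne0$ is real. If $d_m<m$, the residual vanishes, so the rank assumption in (5.4) is harmless here. By Theorem 6.1(ii), a new real shift at every step could lower the worst-case residual norm by at most the factor $11n$.

We return to the block CG method.

**Theorem 6.2.** *Consider (6.1). Split $E_0\ne0$ into $N$ blocks of size $s\times s$, and let $\sigma_{\min}$ be the least singular value of these blocks. For every admissible $\gamma=\tan\psi$ and $0\le k<N$,*

$$\sigma_s(k)\ge\frac{\sigma_{\min}}{\|E_0\|_2}\cdot\frac{\sin^2(2N\psi)}{3N}\,e^{-Nh(k/N)} .$$

P r o o f. We may assume $\sin2N\psi\ne0$. Let $\chi$ be a real polynomial of degree at most $k$ with $\chi(0)=1$, and put

$$f(\zeta):=\chi\Big(\frac{-4\zeta}{(\zeta-1)^2}\Big),\qquad\zeta_j:=e^{2{\rm i}(\varphi_j+\psi)}.$$

Then $f(\zeta_j)=f(\bar\zeta_j)=\chi(x_j)$, where $x_j=1/\sin^2(\varphi_j+\psi)$. Let $F$ attain (6.3) with $(N,m)$ replaced by $(2N,2k)$. Then $fF$ is a monic polynomial of degree $2N-1$.

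The $2N$ nodes $\zeta_j,\bar\zeta_j$ are the zeros of $(\zeta^N-\zeta_1^N)(\zeta^N-\bar\zeta_1^N)$. The derivative of this polynomial has modulus $2N|\sin2N\psi|$ at each node. On each of the two groups of $N$ nodes, $\sum|F|^2\le2N\|F\|^2$. Lagrange's formula for the leading coefficient of $fF$ and the Cauchy–Schwarz inequality give

$$4N^2\sin^2(2N\psi)\le2\sum_{j=1}^N\chi(x_j)^2\cdot\frac{4N}{\Pi_{2k}(2N)} .$$

Since $h'(t)=\log\frac{1+t}{1-t}$ is increasing,

$$\Pi_{2k}(2N)=\frac{N-k}N\exp\Big(-\sum_{j=0}^{2k-1}h'\Big(\frac j{2N}\Big)\Big)\ge\frac1N\,e^{-2Nh(k/N)} .$$

Hence $\sum_j\chi(x_j)^2\ge\frac12\sin^2(2N\psi)\,e^{-2Nh(k/N)}$.

For a real unit vector $\boldsymbol u$, take a real minimizer $p$ in (3.3) and put $\chi=\boldsymbol u^{\rm T}p$. As $x_j\ge1$, we have $\|E_k\boldsymbol u\|_*^2\ge\sigma_{\min}^2\sum_j\chi(x_j)^2$. Finally, $|\sin2N\psi|\le2N|\sin(\varphi_j+\psi)|$ gives $\|E_0\|_*\le2N\|E_0\|_2/|\sin2N\psi|$. These estimates prove the theorem. □

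Apply this to Algorithm 1, where $E_0=\tau W$. We use three elementary bounds:

- In each $s\times s$ block of $W$, the distance from a row to the span of the other rows is below $y$ with probability at most $y$. Hence $\mathbb P(\sigma_{\min}<\tau n^{-3})\le Ns^{3/2}n^{-3}\le1/n$.
- By Markov's inequality, $\mathbb P(\|W\|_{\rm F}>n\beta)\le1/n$.
- $\mathbb P(|\sin2N\psi|<1/n)\le1/n$.

With probability at least $1-3/n$, therefore,

$$\sigma_1(k)\ge\sigma_s(k)\ge\frac{e^{-Nh(k/N)}}{3\beta n^7}\qquad(0\le k<N).$$

The exponent of Theorem 4.1(ii), and of Theorem 4.1(i) for $j=s$, is thus attained. If $\log c_0=o(\log(1/\varepsilon))$ and $\log(1/\varepsilon)=o(n/s)$, then on this example

$$\mathbb E\,k_1(\varepsilon)=(1+o(1))\sqrt{\frac ns\log\frac1\varepsilon}.$$

Some assumption such as (A) or (B) is needed in Theorem 4.1(ii). If all columns of $E_0$ coincide, the block method reduces to the single-vector method, and Theorem 6.2 applies with $N=n$.

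## 7. Conclusions

With a Cauchy parameter and a perturbed initial guess, the real-valued block CG method of [9] needs at most $2+\sqrt{(n/s)\log(c_0/\varepsilon)}$ iterations on average, for every symmetric real part and every block of right-hand sides. In the range $\log c_0\ll\log(1/\varepsilon)\ll n/s$, both the gain $\sqrt s$ and the leading constant are optimal for this method. The minimal residual variant obeys the exact identity (5.3), which determines its minimax residual for one real right-hand side at every step.

The results assume exact arithmetic and exact inner solves. The constant $c_0$ has not been optimized, and the lower bounds concern only the Krylov spaces specified in Section 6. The effect of rounding errors and inexact inner solves remains to be studied.

## References

[1] *O. Axelsson, A. Kucherov*: Real valued iterative methods for solving complex symmetric linear systems. Numer. Linear Algebra Appl. *7* (2000), 197–218.

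[2] *O. Axelsson, G. Lindskog*: On the rate of convergence of the preconditioned conjugate gradient method. Numer. Math. *48* (1986), 499–523.

[3] *B. Beckermann, T. Helart*: On the sharpness of the weighted Bernstein-Walsh inequality, with applications to the superlinear convergence of conjugate gradients. arXiv:1707.07871.

[4] *B. Beckermann, A. B. J. Kuijlaars*: Superlinear convergence of conjugate gradients. SIAM J. Numer. Anal. *39* (2001), 300–329.

[5] *T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, A. Rao*: Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486.

[6] *T. Chen, C. Huber, E. Lin, H. Zaid*: Preconditioning without a preconditioner using randomized block Krylov subspace methods. arXiv:2501.18717.

[7] *M. Eiermann, O. G. Ernst*: Geometric aspects of the theory of Krylov subspace methods. Acta Numerica *10* (2001), 251–312.

[8] *R. Freund*: On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices. Numer. Math. *57* (1990), 285–312.

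[9] *Y. Futamura, T. Yano, A. Imakura, T. Sakurai*: A real-valued block conjugate gradient type method for solving complex symmetric linear systems with multiple right-hand sides. Appl. Math. *62* (2017), DOI 10.21136/AM.2017.0023-17.

[10] *D. Kressner, N. Shao*: Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030.

[11] *M. Makhdomi, D. K. Salkuyeh*: A variant of the block preconditioner for indefinite complex symmetric linear systems. arXiv:2608.29985.

[12] *I. Moret*: A note on the superlinear convergence of GMRES. SIAM J. Numer. Anal. *34* (1997), 513–516.

[13] *D. P. O'Leary*: The block conjugate gradient algorithm and related methods. Linear Algebra Appl. *29* (1980), 293–322.

[14] *Z.-R. Ren, Y. Cao, L.-L. Zhang*: On preconditioned MHSS real-valued iteration methods for a class of complex symmetric indefinite linear systems. East Asian J. Appl. Math. *6* (2016), 192–210.

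[15] *C. E. Schaerer, D. B. Szyld, P. J. Torres*: A posteriori superlinear convergence bounds for block conjugate gradient. Electron. Trans. Numer. Anal. *58* (2023), 115–135.

[16] *D. A. Spielman, S.-H. Teng*: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM *51* (2004), 385–463.

[17] *V. Totik, P. P. Varjú*: Polynomials with prescribed zeros and small norm. Acta Sci. Math. (Szeged) *73* (2007), 593–611.
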